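# Tractable and Intractable Infinite Domains for 4QL and Datalog

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *4QL is a four-valued rule language with negation in heads and bodies. Małuszyński and Szałas designed it to have* PTIME *data complexity over finite domains and asked for an extension to infinite ones. We let variables range over an arbitrary countably infinite structure with finitely many built-in relations. The input is a finite database together with the built-in facts about its constants. In this setting we prove that:*

- *over a homogeneous domain without the independence property, every layered 4QL program has* PTIME *data complexity, with no effectiveness assumption on the domain*
- *over a homogeneous domain with the independence property, already some* DATALOG *program has* EXPTIME*-hard data complexity*
- *the domains of the first item are the only tractable ones for this form of input, both for 4QL and for* DATALOG
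- *over every domain, either the evaluation of each program stops after finitely many steps, or some two-layer program expresses a $\Pi^1_1$-complete problem.*

## 1. Introduction and Preliminaries

The language 4QL [MS11a, MS11b] gives rules with unrestricted negation a semantics based on the truth values $\mathfrak t$ (true), $\mathfrak f$ (false), $\mathfrak i$ (inconsistent) and $\mathfrak u$ (unknown). Its variables range over the constants of a finite database. Its intended applications, robotics and the Semantic Web, also involve time points, intervals and concepts that the database does not name. Accordingly, [MS11b] leaves open how to extend the method to infinite domains.

Since tractability is the main purpose of 4QL, we ask over which infinite domains it survives. The answer depends on two notions from model theory. *Homogeneity* amounts to quantifier elimination, the usual requirement on a constraint domain. The *independence property* says that some formula can select all subsets of arbitrarily large finite sets. Table 1 collects the results. Every domain falls under exactly one of its rows.

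**Table 1.** *4QL over a countably infinite domain with finitely many built-in relations.*

| Domain | Example | Behaviour of 4QL |
|---|---|---|
| homogeneous, without the independence property | rational time, Allen's intervals | PTIME (Theorem 19) |
| homogeneous, with the independence property | generic partial order | EXPTIME-hard (Theorem 24) |
| not homogeneous, finitely many inequivalent $k$-variable formulas for each $k$ | vector space over $\mathbb F_2$ | terminates, but built-in facts about the constants do not determine the answers (Theorems 22, 26) |
| all remaining domains | $(\mathbb Z,<)$, $(\mathbb Q,+)$, ground terms | $\Pi^1_1$-hard (Theorem 22) |

As PTIME $\neq$ EXPTIME, the boundary between the first two rows is unconditional. The lower bound needs only DATALOG, so the same boundary applies to every language between DATALOG and 4QL.

Section 2 reviews earlier work. Section 3 defines 4QL over a domain, and Section 4 shows that least well-supported models exist. Section 5 gives the algorithm and the upper bound. Section 6 treats termination. Section 7 proves the lower bound and the classification, and Section 8 concludes.

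## 2. Related Work

Recursion over infinite domains has mostly been studied one domain at a time. Kanellakis, Kuper and Revesz [KKR95] proved PTIME data complexity for inflationary DATALOG$^\neg$ with equality or dense order constraints. Grumbach and Su [GS95] showed that the dense order language captures PTIME. Revesz [Rev93] treated negation-free rules over the ordered integers, with numbers given explicitly. Computing on orbits in place of tuples, as we do, is standard both there and for sets with atoms [BT18]. We know of no earlier classification of all homogeneous domains by the complexity of recursive queries.

For first-order queries, the importance of the independence property was shown by Baldwin and Benedikt [BB00]; see [BH23] for recent results. It is also known that vertices of the random graph can stand for subsets of a database [Lib04, Chapter 13]. Our lower bound combines this idea with recursion.

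A homogeneous domain lacks the independence property exactly when it has polynomially many types over finite sets [Sim22, Fact 2.8]. An algorithm must also find these types. We derive a way of doing so from Simon's decomposition theorem [Sim20], using the $(p,q)$-theorem in the manner of Chernikov and Simon [CS15].

Our semantic operator follows the iterated algorithm for finite 4QL programs (see [Sza19]) and Van Gelder's alternating fixpoint [VG93]. Lemma 20 adapts Van Gelder's simulation of universal quantifiers, with inconsistency in the role of default negation. The link between unbounded inductions and finite-variable logics is due to McColm [McC90] and Kolaitis and Vardi [KV92]. Schlipf [Sch95] showed that the well-founded semantics reaches $\Pi^1_1$ over infinite Herbrand universes.

## 3. Syntax and Semantics of 4QL over a Domain

### 3.1. *Domains*

DEFINITION 1. — *A* domain *$\mathfrak D$ is a countably infinite set $D$ with finitely many* built-in *relations, including equality. We write $r\ge2$ for their maximal arity. A* built-in literal *is a built-in atom or its negation.*

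- *The* atomic type *of $\bar a\in D^k$ over $A\subseteq D$ is the set of built-in literals, in variables $x_1,\dots,x_k$ and elements of $A$, that $\bar a$ satisfies.*
- *$\mathfrak D$ is* homogeneous *if every isomorphism between finite substructures extends to an automorphism.*
- *A first-order formula $\varphi(\bar x,\bar y)$* shatters *$\bar b_1,\dots,\bar b_n$ if for every $J\subseteq\{1,\dots,n\}$ some $\bar a$ satisfies $\varphi(\bar a,\bar b_i)\Leftrightarrow i\in J$ for all $i$.*
- *$\mathfrak D$ has the* independence property *if some formula shatters arbitrarily long sequences. Otherwise it is* NIP.

Function symbols are represented by their graphs. A domain is homogeneous iff it has quantifier elimination [Hod93]. In that case, for finite $A$, the atomic types over $A$ correspond to the orbits of the group of automorphisms fixing $A$ pointwise.

EXAMPLE 2. — The pure set, $(\mathbb Q,<)$, the dense cyclic order and the rational intervals with Allen's thirteen relations are homogeneous and NIP. The random graph and the generic partial order are homogeneous and have the independence property. In the latter, $y<x$ shatters every finite antichain. □

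### 3.2. *Syntax*

DEFINITION 3. — *A* program *has finitely many relation symbols besides the built-in ones, divided into* layers *$0,\dots,L$. For each symbol $R$ of a layer $j\ge1$ it has at most one rule with head $R(\bar x)$ and at most one with head $\neg R(\bar x)$. Rules have the form*
$$\ell :\!- \beta_1\vee\dots\vee\beta_m ,$$
*where each $\beta_i$ is a finite, possibly empty, conjunction of built-in literals, literals of layers $\le j$, and* tests *$\ell'$ IN $V$. In a test, $\ell'$ belongs to a layer $<j$ and $V\subseteq\{\mathfrak t,\mathfrak f,\mathfrak i,\mathfrak u\}$.*

*A* database *is a finite set of ground literals of layer $0$. We say that the program has $L$ layers. A* DATALOG program *has one layer and no tests, and negates only built-in atoms.*

This is the layered language of [MS11b] with built-in literals added. Variables range over all of $D$, and those absent from the head are existential. Constants occur only in the database and the query. When we display several rules with one head, their bodies are to be joined by $\vee$.

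DEFINITION 4. — *A* ground program *is a possibly infinite set $S$ of pairs $(\ell,\beta)$, where $\ell$ is a ground literal and $\beta$ is a finite set of ground literals, called a* disjunct *of $\ell$.*

*Given an interpretation of the lower layers, the* grounding *of a layer is obtained as follows. Instantiate each head and conjunction $\beta_i$ in all possible ways. Discard the instances containing a false built-in literal or a false test, and erase the true built-in literals and tests. Finally, add $(\ell,\emptyset)$ for each literal $\ell$ of the lower interpretation.*

### 3.3. *Declarative Semantics*

An *interpretation* $I$ is a set of ground literals, with $\neg\neg\ell=\ell$. The value of $\ell$ is $\mathfrak t$, $\mathfrak f$, $\mathfrak i$ or $\mathfrak u$ according as $I$ contains only $\ell$, only $\neg\ell$, both or neither. The test $\ell$ IN $V$ holds when this value is in $V$.

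Conjunction and disjunction are minimum and maximum in the order $\mathfrak f<\mathfrak u<\mathfrak i<\mathfrak t$. Thus a disjunct $\beta$ has value at least $\mathfrak i$ iff $\beta\subseteq I$. The *body* of $\ell$ is the disjunction of all its disjuncts. We call $I$ a *model* if it contains each literal with body $\mathfrak t$, and each literal with body $\mathfrak i$ has value $\mathfrak i$.

DEFINITION 5. — *Let $\prec$ be a strict partial order on a model $I$. A literal $\ell\in I$ is*

- $\mathfrak t$-founded *if it has a disjunct of value $\mathfrak t$ whose members all precede $\ell$*
- $\mathfrak i$-founded *if its body has value $\mathfrak i$ and it has a disjunct of value $\mathfrak i$ whose members all precede $\ell$.*

*The model is* well-supported *if, for some well-founded $\prec$, every true literal is $\mathfrak t$-founded, and for every inconsistent $\ell$ either $\ell$ is $\mathfrak t$-founded or one of $\ell,\neg\ell$ is $\mathfrak i$-founded.*

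REMARK 6. — For finite programs this is Definition 9 of [MS11b]. Without well-foundedness, the rule $p(x):\!-\,x<y,\,p(y)$ would support all atoms $p(a)$ over $\mathbb Q$.

Contrary to [MS11b, Theorem 15], the definition does not always single out one model. The rule $p:\!-\,\neg p$ has the well-supported models $\emptyset$ and $\{p,\neg p\}$, the latter with $\neg p\prec p$. We therefore use the least well-supported model. □

## 4. Properties of Well-supported Models

DEFINITION 7. — *For a ground program $S$ and an interpretation $I$, let*

- *$C(I)$ be the set of literals having a disjunct contained in $I$*
- *$T(I)$ be the least fixpoint of $X\mapsto\{\ell\in C(X)\mid\neg\ell\notin I\}$*
- *$\Psi(I)=C(I)\cup\{\neg\ell\mid\ell\in C(I)\setminus T(I)\}$.*

Since $C$ is monotone and $T$ is antitone, $\Psi$ is monotone. Its least fixpoint $W=W(S)$ is the union of the stages $W_0=\emptyset$, $W_{\alpha+1}=\Psi(W_\alpha)$, with unions at limit ordinals.

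LEMMA 8. — *The literals true in $W$ are exactly those of $T(W)$, and $W$ is a model.*

PROOF — From $C(W)\subseteq W$ we get $T(W)\subseteq W$. No member of $T(W)$ has its negation in $W$, so all are true. Conversely, let $\ell$ be true. Then $\ell\in\Psi(W)$ and $\neg\ell\notin C(W)$, so $\ell\in C(W)$. Now $\neg\ell\notin\Psi(W)$ gives $\ell\in T(W)$.

If the body of $\ell$ is $\mathfrak t$ or $\mathfrak i$, then $\ell\in C(W)\subseteq W$. If it is $\mathfrak i$, no disjunct lies in $T(W)$. Hence $\ell\notin T(W)$ and $\neg\ell\in W$. ■

THEOREM 9. — *For every ground program, $W$ is the least well-supported model.*

PROOF — For $\ell\in W$ let $|\ell|$ be the ordinal $\alpha$ with $\ell\in W_{\alpha+1}\setminus W_\alpha$. Call $\ell$ *direct* if $\ell\in C(W_{|\ell|})$. Order the true literals by their stages in the iteration defining $T(W)$. Place the inconsistent literals above them, ordered by $|\cdot|$. This order is well-founded.

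True literals are $\mathfrak t$-founded by Lemma 8. So are inconsistent literals with body $\mathfrak t$. A direct inconsistent literal has a disjunct contained in $W$ whose members precede it. If its body is not $\mathfrak t$, it is therefore $\mathfrak i$-founded.

Let $\ell$ be inconsistent and not direct, and put $\alpha=|\ell|$. Then $\neg\ell\in C(W_\alpha)\setminus T(W_\alpha)$, so $|\neg\ell|\le\alpha$. The literal $\neg\ell$ is direct, since otherwise $\ell\in C(W_{|\neg\ell|})\subseteq C(W_\alpha)$. If its body were $\mathfrak t$, it would have a disjunct inside $T(W)\subseteq T(W_\alpha)$. Together with $\ell\notin W_\alpha$, this would give $\neg\ell\in T(W_\alpha)$. So $\neg\ell$ is $\mathfrak i$-founded, and $W$ is well-supported.

Now let $I$ be any well-supported model. Then $C(I)\subseteq I$. By induction on $\prec$, each literal true in $I$ belongs to $T(I)$. Hence each $\ell\in C(I)\setminus T(I)$ is inconsistent in $I$. Thus $\Psi(I)\subseteq I$ and $W\subseteq I$. ■

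DEFINITION 10. — *The* model of a program on a database *is built layer by layer: starting from the database, ground the next layer and take its least well-supported model.*

*An* input *consists of a database, a ground query literal, and the* table *of the set $A$ of constants occurring in them. The table is the substructure of $\mathfrak D$ induced on $A$, with elements renamed $1,\dots,|A|$. The* data complexity *of a fixed program is the complexity of finding the value of the query literal from such an input.*

A new layer leaves lower values unchanged, because a fact $\ell$ is outside $T(I)$ only if $\neg\ell\in I$ already. We assume $A\ne\emptyset$, as there are only finitely many other inputs.

LEMMA 11. — *If the least fixpoint $H$ of $C$ contains no pair $\ell,\neg\ell$, then $W=H$.*

PROOF — Here $T(H)=H$, so $\Psi(H)=H$ and $W\subseteq H$. Conversely, $C(W)\subseteq W$ gives $H\subseteq W$. ■

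In particular, DATALOG programs have their usual meaning on databases of positive facts.

Let $G$ be a group of permutations of $D$. Write $[\ell]$ for the orbit of a ground literal, and put $\neg[\ell]=[\neg\ell]$. Let $S/G$ result from $S$ by replacing every literal with its orbit.

LEMMA 12. — *If $S$ is $G$-invariant, then $\ell\in W(S)$ iff $[\ell]\in W(S/G)$.*

PROOF — Let $Y$ be a set of orbits, with union $X$. If $\ell$ has a disjunct inside $X$, then $[\ell]$ has one inside $Y$. Conversely, a disjunct of $[\ell]$ inside $Y$ comes from some $(\ell',\beta)\in S$ with $\beta\subseteq X$ and $g\ell'=\ell$ for some $g\in G$. Then $(\ell,g\beta)\in S$ and $g\beta\subseteq X$.

So $C$ commutes with the passage from $Y$ to $X$. Negation and the Boolean operations do too. Hence so do $T$, $\Psi$ and all their stages. ■

## 5. Computing the Least Well-supported Model

In this section $\mathfrak D$ is homogeneous and NIP. Lemma 12 reduces evaluation to listing the atomic types over $A$. Homogeneity alone would not make this computable. There are continuum many homogeneous digraphs [Hen72], and each is determined by its lists of types.

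### 5.1. *Listing the Types*

We use two published results. The first is the dual form of the $(p,q)$-theorem.

FACT 13 ([Mat04]; see [CS15]). — *For every $v$ there are $u,s$ with the following property. Let $\mathcal F$ be a family of VC-dimension at most $v$ on a finite nonempty set $X$. If any $u$ points of $X$, not necessarily distinct, lie in a common member of $\mathcal F$, then at most $s$ members of $\mathcal F$ cover $X$.*

For the second, let $\mathfrak U$ be a monster model of an NIP theory, $A\subseteq\mathfrak U$ a small set and $\bar a$ a tuple. Let $(A,\bar a)$ be the structure on $A$ with one relation for each formula with parameters $\bar a$, evaluated in $\mathfrak U$. Choose $A'\subseteq\mathfrak U$ so that $(A',\bar a)$ is a sufficiently saturated elementary extension of $(A,\bar a)$.

FACT 14 ([Sim20, Theorem 4.1]). — *There is a partial type $\pi(\bar x)$ over $\mathfrak U$, Ind-definable over $A$ and consistent with $\mathrm{tp}(\bar a/A)$, with the following property. If $q(\bar y)$ is a complete type over $\mathfrak U$ finitely satisfiable in $A$, and $\varphi(\bar x,\bar y)$ is a parameter-free formula with $\varphi(\bar a,\bar y)\in q$, then*
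$$\mathrm{tp}(\bar a/A')(\bar x)\ \cup\ (\pi(\bar x)\otimes q(\bar y))|_{A'}\ \vdash\ \varphi(\bar x,\bar y).$$

Ind-definability means that, for each formula $\chi$, the set $\{\bar c\mid\chi(\bar x,\bar c)\in\pi\}$ is a union of $A$-definable sets. It gives the following description of the product [Sim20, Section 2.1]. Call a formula $\chi(\bar x,\bar y,\bar z)$ with parameters in $A$ *$\pi$-valid* if $\chi(\bar x,\bar b,\bar e)\in\pi$ for all $\bar b,\bar e$ in $\mathfrak U$. Then $(\pi\otimes q)|_{A'}$ is equivalent to $q|_{A'}$ together with all $\chi(\bar x,\bar y,\bar e)$, where $\chi$ is $\pi$-valid and $\bar e$ is from $A'$.

Fix $k$. Let $\Lambda$ be the finite set of built-in literals $\lambda(\bar x,\bar y)$ in the variables $x_1,\dots,x_k,y_1,\dots,y_r$.

DEFINITION 15. — *A* scheme *consists of quantifier-free formulas $\varepsilon(\bar z)$ and $\sigma_\lambda(\bar y,\bar z)$, for $\lambda\in\Lambda$, without parameters.*

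- *It is* sound *if, whenever $\mathfrak D\models\varepsilon(\bar e)$, every finite subset of*
$$\{\lambda(\bar x,\bar b)\mid\lambda\in\Lambda,\ \bar b\in D^r,\ \mathfrak D\models\sigma_\lambda(\bar b,\bar e)\}\tag{1}$$
*is satisfiable in $\mathfrak D$.*
- *It* covers *$\bar a$ over $A$ if some $\bar e$ from $A$ satisfies $\varepsilon$, and $\lambda(\bar a,\bar b)$ implies $\sigma_\lambda(\bar b,\bar e)$ for all $\lambda\in\Lambda$ and $\bar b\in A^r$.*

LEMMA 16. — *There is a finite set of sound schemes such that, for every finite nonempty $A\subseteq D$, each $\bar a\in D^k$ is covered over $A$ by one of them.*

PROOF — Suppose not, and enumerate the sound schemes. Choose a finite nonempty $A_n$ and a tuple $\bar a_n$ that none of the first $n$ schemes covers over $A_n$. Let $(M,A,\bar a)$ be a nonprincipal ultraproduct of the structures $(\mathfrak D,A_n,\bar a_n)$. Being covered by a given scheme is a first-order property of these structures. By Łoś's theorem, no sound scheme covers $\bar a$ over $A$. We shall construct one that does.

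Take $\mathfrak U\succ M$, and take $A'$ and $\pi$ as in Fact 14. Put $P_\lambda=\{\bar b\in A^r\mid\lambda(\bar a,\bar b)\}$. In Steps 1 and 2, fix $\lambda$ with $P_\lambda\ne\emptyset$.

*Step 1: covering finite subsets of $P_\lambda$.* Let $Q$ be the set of complete types over $\mathfrak U$ that are finitely satisfiable in $P_\lambda$. It is closed in the Stone space, and each of its members contains $\lambda(\bar a,\bar y)$.

For each $q\in Q$, Fact 14 and compactness give a tuple $\bar e_q$ from $A'$ and three formulas whose conjunction implies $\lambda(\bar x,\bar y)$:
$$\zeta_q(\bar x,\bar e_q)\in\mathrm{tp}(\bar a/A'),\qquad\theta_q(\bar y,\bar e_q)\in q,\qquad\chi_q(\bar x,\bar y,\bar e_q)\text{ with }\chi_q\ \pi\text{-valid}.$$
Finitely many of the $\theta_q(\bar y,\bar e_q)$ cover $Q$. For these $q$, let $\theta$ be the disjunction of the $\theta_q$, let $\zeta$ and $\chi$ be the conjunctions of the $\zeta_q$ and the $\chi_q$, and let $\bar e^*$ be the concatenation of the $\bar e_q$. The formula $\chi$ is $\pi$-valid.

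Call a tuple $\bar e$ *good* if
$$\zeta(\bar a,\bar e)\quad\text{and}\quad\forall\bar x\bar y\,\big(\zeta(\bar x,\bar e)\wedge\theta(\bar y,\bar e)\wedge\chi(\bar x,\bar y,\bar e)\to\lambda(\bar x,\bar y)\big).\tag{2}$$
Then $\bar e^*$ is good. Also $\theta(\bar b,\bar e^*)$ holds for each $\bar b\in P_\lambda$, since $\mathrm{tp}(\bar b/\mathfrak U)\in Q$. Condition (2) has as parameters only $\bar a$ and the finite tuple $\bar c$ from $A$ occurring in $\chi$. As $(A,\bar a)\prec(A',\bar a)$, every finite subset of $P_\lambda$ lies in $\theta(\cdot,\bar e)$ for some good $\bar e$ from $A$.

*Step 2: covering all of $P_\lambda$.* By NIP, the sets $\theta(\cdot,\bar e)$ form a family of finite VC-dimension. Take $u,s$ from Fact 13 and consider this statement:

> For every value of $\bar c$: if $P_\lambda$ is nonempty and any $u$ of its members lie in $\theta(\cdot,\bar e)$ for some good $\bar e$ from $A$, then $s$ such sets cover $P_\lambda$.

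It is first-order. It holds in each $(\mathfrak D,A_n,\bar a_n)$, because $A_n$ is finite. Hence it holds in $(M,A,\bar a)$. By Step 1 there are good $\bar e_{\lambda,1},\dots,\bar e_{\lambda,s}$ from $A$ whose $\theta$-sets cover $P_\lambda$.

*Step 3: the scheme.* Carry out Steps 1 and 2 for each $\lambda$ with $P_\lambda\neq\emptyset$, always with the same $\pi$, and write $\theta_\lambda$ for the formula obtained. Let $\bar e$ be the concatenation of all $\bar e_{\lambda,j}$, and let $\varepsilon(\bar z)$ be the conjunction of its atomic type over $\emptyset$. Let $\sigma_\lambda$ be a quantifier-free equivalent of $\bigvee_j\theta_\lambda(\bar y,\bar z_{\lambda,j})$, or falsity if $P_\lambda=\emptyset$. By Step 2, this scheme covers $\bar a$ over $A$.

If $\bar b$ in $\mathfrak U$ satisfies $\sigma_\lambda(\bar b,\bar e)$, then by (2) the formula $\lambda(\bar x,\bar b)$ follows from $\mathrm{tp}(\bar a/A)\cup\pi$. This set is consistent, so any $m$ such formulas are jointly satisfiable. For each $m$, this is a parameter-free first-order property of $\bar e$. By quantifier elimination it follows from $\varepsilon$ in the theory of $\mathfrak D$. The scheme is therefore sound, a contradiction. ■

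LEMMA 17. — *For fixed $k$, the atomic types of $k$-tuples over $A$ can be listed in polynomial time from the table of $A$.*

PROOF — Go through the schemes of Lemma 16 and the tuples $\bar e$ from $A$ satisfying $\varepsilon$. There are polynomially many choices. For each, form the part $p$ of (1) with $\bar b\in A^r$. The table suffices for this, since the scheme is quantifier-free. Output $p$ if it contains, for every built-in atom in $\bar x$ and $A$, the atom or its negation.

By soundness each $p$ is satisfiable, so each output is an atomic type. Conversely, every atomic type is contained in some $p$, and equals it because $p$ is satisfiable. ■

### 5.2. *The Algorithm*

Fix a program, and let $k\geq 1$ bound its arities and the number of variables in each rule. We name the orbit of a literal by its sign, its symbol and the atomic type of its arguments over $A$.

> **Input:** a database and the table of $A$.
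>
> **Output:** the model of the program, as a list of orbits.
>
> 1. List the atomic types of $k$-tuples over $A$.
> 2. Let $Y$ be the set of orbits of the database literals.
> 3. For each layer $1,\dots,L$:
>    - (a) Let $S'$ consist of the members of $Y$, as facts.
>    - (b) For each rule of the layer, each conjunction $\beta_i$ in it and each listed type $p$, evaluate the built-in literals and tests of $\beta_i$ using $p$ and $Y$. If all hold, add to $S'$ the pair formed by the orbit of the head and the orbits of the remaining literals of $\beta_i$.
>    - (c) Iterate $\Psi$ for $S'$ from $\emptyset$ until it is stable, and let $Y$ be the result.

**Figure 1.** *Evaluation over a homogeneous domain.*

EXAMPLE 18. — Over $(\mathbb Q,<)$ take the database $\{start(1),stop(3)\}$ and the rules
$$on(x):\!-\,start(y),\,y<x.\qquad\neg on(x):\!-\,stop(y),\,y<x.\qquad later(x):\!-\,x<y,\,on(y).$$
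There are five orbits of points. The value of $on(x)$ is $\mathfrak u$ for $x\le1$, $\mathfrak t$ for $1<x\le3$ and $\mathfrak i$ for $x>3$. Hence $later(x)$ is $\mathfrak t$ for $x<3$. For $x\ge3$ it is $\mathfrak i$, since all its infinitely many witnesses are inconsistent. □

THEOREM 19. — *Over a homogeneous NIP domain, the algorithm of Figure 1 computes the model of any fixed 4QL program in polynomial time.*

PROOF — Let $G$ be the group of automorphisms fixing $A$ pointwise. The database is $G$-invariant. By induction and Lemma 12, so are the grounding $S$ and the model of every layer.

An instance of a rule is given by a $k$-tuple. Its atomic type over $A$ determines the values of the built-in literals and tests, and the orbits of the other literals. Therefore $S'=S/G$, and correctness follows from Lemma 12 and Theorem 9.

If there are $N$ types, then $S'$ has $O(N)$ literals and disjuncts. Each iteration, of $\Psi$ or inside $T$, has $O(N)$ steps. So Steps 2 and 3 take time polynomial in $N$ and the input size. By Lemma 17, Step 1 takes polynomial time and $N$ is polynomial. ■

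## 6. Layers and Termination

Now let $\mathfrak D$ be any domain. A *positive system* is a finite list of first-order definitions $X_j(\bar x)\Leftarrow\varphi_j(\bar x)$ in which the $X_j$ occur only positively. A relation is *inductive* if it is a component of the least fixpoint of such a system.

LEMMA 20. — *Suppose that every symbol of a positive system, other than the $X_j$, is built-in or given by a test on lower layers. Then there is a layer whose model $W$ contains $X_j(\bar a)$ iff $\bar a$ belongs to the $j$-th component of the least fixpoint.*

PROOF — Put the $\varphi_j$ in negation normal form, noting that the negation of a test is a test. Introduce a symbol $H_\psi$ for each subformula $\psi$. Use the rules $X_j:\!-\,H_{\varphi_j}$, the rules $H_\psi:\!-\,\psi$ for literals and tests $\psi$, and
$$H_{\psi\wedge\chi}:\!-\,H_\psi,H_\chi.\qquad H_{\psi\vee\chi}:\!-\,H_\psi\vee H_\chi.\qquad H_{\exists y\chi}(\bar x):\!-\,H_\chi(\bar x,y).$$
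Add the facts $z$ and $\neg z$ for a new proposition $z$. For $\psi=\forall y\,\chi$ add
$$O_\psi(\bar x,y).\qquad\neg O_\psi(\bar x,y):\!-\,H_\chi(\bar x,y).\qquad E_\psi(\bar x):\!-\,z\vee O_\psi(\bar x,y).\qquad H_\psi(\bar x):\!-\,\neg E_\psi(\bar x).$$

First interpret each $X_j$ by membership in $W$. By induction on $\psi$, if $\psi(\bar a)$ holds then $H_\psi(\bar a)\in W$. Only the universal case needs comment. There every $O_\psi(\bar a,b)$ is inconsistent, so the body of $E_\psi(\bar a)$ is $\mathfrak i$. Hence $\neg E_\psi(\bar a)$ and $H_\psi(\bar a)$ belong to $W$. Thus $W$ is closed under the system and contains its least fixpoint.

Next interpret each $X_j$ by the least fixpoint. Let $J$ contain all ground literals except:

- $X_j(\bar a)$ and $H_\psi(\bar a)$, where the corresponding formula is false
- for $\psi=\forall y\,\chi$, the literals $\neg O_\psi(\bar a,b)$ with $\chi(\bar a,b)$ false and $\neg E_\psi(\bar a)$ with $\psi(\bar a)$ false.

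By the form of the rules, no excluded literal is in $C(J)$. The literals $\neg X_j(\bar a)$ and $\neg H_\psi(\bar a)$ have no disjuncts. If $\neg O_\psi(\bar a,b)$ is excluded, the fact $O_\psi(\bar a,b)$ is in $T(J)$. If $\neg E_\psi(\bar a)$ is excluded, such a $b$ exists, so $E_\psi(\bar a)\in T(J)$. Hence $\Psi(J)\subseteq J$, and $W\subseteq J$. ■

We use two classical results from [Mos74]:

- **Stage comparison.** For any positive definition on any structure, the relation "$\bar u$ enters the least fixpoint, and $\bar v$ does not enter it earlier" is inductive.
- **Kleene's theorem.** For $Z\subseteq\mathbb N$, every set that is $\Pi^1_1$ in $Z$ is inductive over $(\mathbb N,<,Z)$.

DEFINITION 21. — *A domain has* few formulas *if, for each $k$, there are only finitely many first-order formulas in the variables $x_1,\dots,x_k$, free or bound, up to equivalence in the domain.*

Homogeneous domains have few formulas, by quantifier elimination.

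THEOREM 22. — *Let $\mathfrak D$ be any domain.*

1. *If $\mathfrak D$ has few formulas, then for every program and database all iterations of Definition 7 stop after finitely many steps. The model is first-order definable from the database constants.*
2. *Otherwise, for every $\Pi^1_1$ set $K\subseteq\mathbb N$ there is a two-layer program with the following property. For any distinct $c_0,\dots,c_n\in D$, its model on the database $\{First(c_0)\}\cup\{Next(c_i,c_{i+1})\mid i<n\}$ contains $Ans(c_n)$ iff $n\in K$.*

PROOF — (1) Let $k$ bound the arities and the number of variables per rule, and let the database have $n$ constants. Consider formulas with $2k+n$ variables, the last $n$ of which are never quantified and denote the constants. Call an interpretation *simple* if, for each symbol and sign, such a formula defines its set of argument tuples. There are finitely many simple interpretations, and the database is one of them.

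Boolean operations and negation of literals preserve simplicity. So does $C$, when the lower interpretation is simple. Indeed, the $k$ spare variables allow the arguments of a body literal to be copied into the variables of its defining formula. For simple $I$, the stages of $T(I)$ thus form an increasing chain of simple interpretations, which must stop. So $\Psi(I)$ is simple, and the stages of $\Psi$ stop too. Proceed layer by layer.

(2) Take $k$ with infinitely many inequivalent formulas. Consider the following positive definition on pairs of $k$-tuples, where $\mathit{Diff}$ says that their atomic types over $\emptyset$ differ:
$$N(\bar x,\bar y)\Leftarrow \mathit{Diff}(\bar x,\bar y)\vee\bigvee_{i\le k}\big(\exists x_i\forall y_i\,N(\bar x,\bar y)\vee\exists y_i\forall x_i\,N(\bar x,\bar y)\big).$$
By the $k$-pebble game (see [KV92]), after $j+1$ steps $N$ holds of the pairs distinguished by a $k$-variable formula of quantifier rank at most $j$. For each $j$ there are finitely many such formulas up to equivalence. If the iteration stopped after finitely many steps, every $k$-variable formula would therefore define a union of classes of one finite partition. So every finite step adds a new tuple.

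By stage comparison and Lemma 20, the first layer can compute the stage preorder of $N$. The second layer reads it and its complement through tests. The set $F$ of tuples of finite stage is first-order definable from this preorder: it consists of the tuples of the fixpoint with no limit stage at or below their own. Modulo equality of stages, $F$ is ordered like $(\mathbb N,<)$.

By Kleene's theorem, $K$ is inductive over $(\mathbb N,<)$. Relativize its positive system to $F$, reading $=$ and $<$ as comparisons of stages. By induction on the steps of this system, it defines the set $K^*$ of tuples whose stage is in $K$. With $Zero$ and $Succ$ defined from the preorder on $F$, add
$$Num(x,\bar u)\Leftarrow\big(First(x)\wedge Zero(\bar u)\big)\vee\exists x'\bar u'\,\big(Num(x',\bar u')\wedge Next(x',x)\wedge Succ(\bar u',\bar u)\big),$$
$$Ans(x)\Leftarrow\exists\bar u\,\big(Num(x,\bar u)\wedge K^*(\bar u)\big).$$
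Lemma 20 turns this system into the second layer. ■

The constants in (2) are arbitrary. The lower bound thus holds for every representation of the domain in which one can effectively list infinitely many distinct elements. Over the natural numbers the power of each layer can be determined exactly.

COROLLARY 23. — *Over $(\mathbb N,<)$ with the empty database, the sets $\{n\mid R(n)\in W\}$ defined by programs with $L\ge1$ layers are exactly those many-one reducible to the $L$-th hyperjump of $\emptyset$. Hence each additional layer adds expressive power.*

PROOF — The sets many-one reducible to the hyperjump of $Z$ are exactly those that are $\Pi^1_1$ in $Z$. We argue by induction on $L$, with $Z$ the $(L-1)$-st hyperjump.

The lower interpretation is computable from $Z$, so $\Psi$ is arithmetical in $Z$. The condition $\ell\in W$ is equivalent to $\forall I\,(\Psi(I)\subseteq I\to\ell\in I)$, and hence is $\Pi^1_1$ in $Z$. Conversely, the lower layers can define $Z$. By Kleene's theorem and Lemma 20, one more layer defines any set that is $\Pi^1_1$ in $Z$. ■

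## 7. Complexity Issues

### 7.1. *Domains with the Independence Property*

THEOREM 24. — *Over every homogeneous domain with the independence property, some* DATALOG *program has* EXPTIME*-hard data complexity under polynomial-time many-one reductions.*

PROOF — Let $\varphi(\bar x,\bar y)$ shatter arbitrarily long sequences. We may take it to be quantifier-free.

*The table.* Colour each increasing $r$-element subsequence of a shattered sequence by its atomic type over $\emptyset$. There are finitely many colours. By Ramsey's theorem there is a colour $\tau$ such that, for each $n\ge r$, some shattered sequence $\bar b_1,\dots,\bar b_n$ has only the colour $\tau$. A built-in atom, including an equality, involves entries of at most $r$ of these tuples. So the table of their entries can be written from the fixed $\tau$ in time polynomial in $n$.

*The database.* Take a deterministic one-tape machine deciding an EXPTIME-complete language in exponential time. For an input word $w$, choose $n\ge\max(r,|w|+2)$, polynomial in $|w|$, so that the machine makes fewer than $2^n$ steps and stays in cells $1,\dots,2^n-2$.

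An entry of the computation tableau is a tape symbol, possibly paired with a state. Each interior entry below the first row is a fixed function $g$ of the three entries above it. Halting configurations repeat.

The database contains $First(\bar b_1)$, $Last(\bar b_n)$, all $Next(\bar b_i,\bar b_{i+1})$, and the facts $In_\sigma(\bar b_i)$, where $\sigma$ is the initial entry of cell $i-1$.

*Numbers.* Put $val(\bar a)=\sum\{2^{i-1}\mid\varphi(\bar a,\bar b_i)\}$. By shattering, $val$ is onto $\{0,\dots,2^n-1\}$. Define $B_1$ and $B_0$ by rules whose bodies are disjunctive normal forms of $\varphi$ and $\neg\varphi$.

A finite automaton on pairs of bits, with initial state $q_0$ and transition function $\delta$, is simulated by
$$Run_{\delta(q_0,i,j)}(\bar x,\bar x',\bar y):\!-\,First(\bar y),B_i(\bar x,\bar y),B_j(\bar x',\bar y).$$
$$Run_{\delta(q,i,j)}(\bar x,\bar x',\bar y):\!-\,Run_q(\bar x,\bar x',\bar y'),Next(\bar y',\bar y),B_i(\bar x,\bar y),B_j(\bar x',\bar y).$$
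Checking for an accepting state at $Last$, we obtain relations $Zero$, $Max$, $Succ$ and $Less$, with their usual meanings on values. The rule
$$Pos(\bar x,\bar y):\!-\,\big(Zero(\bar x),First(\bar y)\big)\vee\big(Pos(\bar x',\bar y'),Succ(\bar x',\bar x),Next(\bar y',\bar y)\big)$$
derives $Pos(\bar a,\bar b_i)$ exactly when $val(\bar a)=i-1$.

*The tableau.* With $\sqcup$ for the blank, add the following rules for all entries $\sigma,\alpha,\beta,\gamma$:
$$Cell_\sigma(\bar t,\bar x):\!-\,Zero(\bar t),Pos(\bar x,\bar y),In_\sigma(\bar y).$$
$$Cell_\sqcup(\bar t,\bar x):\!-\,\big(Zero(\bar t),Pos(\bar x',\bar y),Last(\bar y),Less(\bar x',\bar x)\big)\vee Zero(\bar x)\vee Max(\bar x).$$
$$\begin{aligned}Cell_{g(\alpha,\beta,\gamma)}(\bar t,\bar x):\!-\ &Succ(\bar t',\bar t),Succ(\bar x',\bar x),Succ(\bar x,\bar x''),\\&Cell_\alpha(\bar t',\bar x'),Cell_\beta(\bar t',\bar x),Cell_\gamma(\bar t',\bar x'').\end{aligned}$$
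Finally add $accept:\!-\,Cell_\sigma(\bar t,\bar x)$ for each accepting entry $\sigma$.

By Lemma 11 the program has its ordinary DATALOG meaning. By induction on $val(\bar t)$, it derives $Cell_\sigma(\bar t,\bar x)$ iff the tableau has $\sigma$ at time $val(\bar t)$ in cell $val(\bar x)$. The tuples needed in the bodies exist because $val$ is onto. So $accept$ is $\mathfrak t$ if the machine accepts $w$, and $\mathfrak u$ otherwise. The program does not depend on $w$. ■

### 7.2. *The Classification*

We can now state the main results.

THEOREM 25. — *Let $\mathfrak D$ be a homogeneous domain.*

1. *If $\mathfrak D$ is NIP, every 4QL program has* PTIME *data complexity.*
2. *Otherwise some* DATALOG *program has* EXPTIME*-hard data complexity. If embeddability of finite structures in $\mathfrak D$ is decidable in exponential time, then every 4QL program has data complexity in* EXPTIME*.*

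PROOF — By Theorems 19 and 24, only the last claim remains. Enumerate the exponentially many candidates for an atomic type over $A$. By homogeneity, a candidate is realized iff it describes a finite extension of the table that embeds in $\mathfrak D$. This implements Step 1 of Figure 1 in exponential time. The analysis of Steps 2 and 3 used only homogeneity. ■

THEOREM 26. — *For every domain $\mathfrak D$, with inputs as in Definition 10, the following are equivalent:*

1. *every 4QL program has* PTIME *data complexity*
2. *every* DATALOG *program has* PTIME *data complexity*
3. *$\mathfrak D$ is homogeneous and NIP.*

PROOF — Theorem 19 gives (3) ⇒ (1), and (1) ⇒ (2) is immediate.

Assume (2), and suppose that $\mathfrak D$ is not homogeneous. Then some step of the back-and-forth construction fails. That is, there are $\bar a,\bar b$ with the same atomic type over $\emptyset$, and an element $c$, such that no $\bar bd$ has the atomic type of $\bar ac$. Let $\eta(\bar x,y)$ be the conjunction of the latter type, and take the rule $R(\bar x):\!-\,\eta(\bar x,y)$.

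On the empty database, $R(\bar a)$ is $\mathfrak t$ and $R(\bar b)$ is $\mathfrak u$. These two queries give the same input, so no algorithm answers both correctly. Thus $\mathfrak D$ is homogeneous. By Theorem 24 and the time hierarchy theorem, it is NIP. ■

The capturing theorem of [MS11b] also extends to these domains.

COROLLARY 27. — *Over a homogeneous NIP domain, on linearly ordered databases of positive facts, 4QL expresses exactly the Boolean queries computable in polynomial time from the database and its table.*

PROOF — One inclusion is Theorem 19. For the other, stratified DATALOG$^\neg$ captures PTIME on ordered finite structures [AHV96]. Restrict its variables to the field of the order, and treat the built-ins as further input relations. Make each stratum a layer, replacing each other negated atom $\neg R(\bar x)$ by $R(\bar x)$ IN $\{\mathfrak u\}$. Lemma 11 applies to every layer. ■

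For finitely described domains one can decide which case of Theorem 25 holds.

PROPOSITION 28. — *Suppose a homogeneous domain is given by a finite list of forbidden substructures, so that a finite structure embeds in it iff no listed structure embeds in that structure. From the list one can decide whether the domain is NIP.*

PROOF — Boolean combinations preserve NIP. By quantifier elimination, it suffices to examine the finitely many atomic formulas $\varphi(\bar x,\bar y)$, with all partitions of their variables. A *witness of length $n$* consists of tuples $\bar a,\bar b_1,\dots,\bar b_{2n}$ such that:

- $\varphi(\bar a,\bar b_i)$ holds iff $i$ is even
- increasing subsequences of the $\bar b_i$ of equal length have equal atomic types over $\emptyset$
- increasing subsequences of the pairs $\bar b_{2i-1}\bar b_{2i}$ of equal length have equal atomic types over $\bar a$.

By the alternation criterion [Sim15, Chapter 2], Ramsey's theorem and compactness, $\varphi$ has the independence property iff it has witnesses of all lengths.

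Let $m\ge r+1$ bound the sizes of the forbidden structures. A witness of length $m$ stretches to any greater length: declare that $\bar a$ and any $m$ pairs form a copy of it. The third condition makes these declarations agree, and $m\ge r+1$ makes the declared equality a congruence. Any $m$ elements lie in one copy, so no forbidden structure appears. The three conditions persist because an atom has at most $r$ arguments. It thus suffices to look for a witness of length $m$, which is a finite search. ■

## 8. Conclusions

We have extended 4QL to countably infinite domains with finitely many built-in relations and determined when it remains tractable. In summary:

- every program has a canonical model, made of the least well-supported models of its layers
- when the input is a database with its table, the tractable domains are exactly the homogeneous NIP ones
- every other homogeneous domain is EXPTIME-hard, already for DATALOG
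- a domain on which some evaluation fails to terminate is $\Pi^1_1$-hard with two layers.

The results have two limits. First, the schemes of Lemma 16 come from a compactness argument, so Theorem 19 gives no explicit exponent. Second, we have not classified the third row of Table 1 for inputs that carry more information than the table. In particular, we do not know whether a complexity strictly between polynomial and exponential time can occur there.

## References

[AHV96] S. Abiteboul, R. Hull, V. Vianu. *Foundations of Databases*. Addison-Wesley, 1996.

[BB00] J. Baldwin, M. Benedikt. Stability theory, permutations of indiscernibles, and embedded finite models. *Trans. AMS* 352, 2000.

[BH23] M. Benedikt, E. Hrushovski. Embedded finite models beyond restricted quantifier collapse. *LICS*, 2023. arXiv:2304.09231.

[BT18] M. Bojańczyk, S. Toruńczyk. On computability and tractability for infinite sets. *LICS*, 2018.

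[CS15] A. Chernikov, P. Simon. Externally definable sets and dependent pairs II. *Trans. AMS* 367, 2015.

[GS95] S. Grumbach, J. Su. Dense-order constraint databases. *PODS*, 1995.

[Hen72] C. W. Henson. Countable homogeneous relational structures and $\aleph_0$-categorical theories. *J. Symbolic Logic* 37, 1972.

[Hod93] W. Hodges. *Model Theory*. Cambridge University Press, 1993.

[KKR95] P. Kanellakis, G. Kuper, P. Revesz. Constraint query languages. *JCSS* 51, 1995.

[KV92] Ph. Kolaitis, M. Vardi. Fixpoint logic vs. infinitary logic in finite-model theory. *LICS*, 1992.

[Lib04] L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.

[Mat04] J. Matoušek. Bounded VC-dimension implies a fractional Helly theorem. *Discrete Comput. Geom.* 31, 2004.

[McC90] G. McColm. When is arithmetic possible? *Ann. Pure Appl. Logic* 50, 1990.

[Mos74] Y. Moschovakis. *Elementary Induction on Abstract Structures*. North-Holland, 1974.

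[MS11a] J. Małuszyński, A. Szałas. Living with inconsistency and taming nonmonotonicity. In *Datalog Reloaded*, Springer, 2011.

[MS11b] J. Małuszyński, A. Szałas. Logical foundations and complexity of 4QL, a query language with unrestricted negation. *J. Applied Non-Classical Logics* 21, 2011. arXiv:1011.5105.

[Rev93] P. Revesz. A closed-form evaluation for Datalog queries with integer (gap)-order constraints. *Theor. Comput. Sci.* 116, 1993.

[Sch95] J. Schlipf. The expressive powers of the logic programming semantics. *JCSS* 51, 1995.

[Sim15] P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.

[Sim20] P. Simon. Type decomposition in NIP theories. *J. Eur. Math. Soc.* 22, 2020. arXiv:1604.03841.

[Sim22] P. Simon. NIP $\omega$-categorical structures: the rank 1 case. *Proc. London Math. Soc.* 125, 2022. arXiv:1807.07102.

[Sza19] A. Szałas. A paraconsistent ASP-like language with tractable model generation. arXiv:1912.09715, 2019.

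[VG93] A. Van Gelder. The alternating fixpoint of logic programs with negation. *JCSS* 47, 1993.
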